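\documentclass[a4paper, 10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{defn}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{corol}{\bf Corollary}[section]

\newcommand{\cqfd}{\hfill \rule{2mm}{2mm}\medbreak}
\newcommand{\evec}{\mathbf{e}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\myvec}{vec}

\title{\LARGE \bf
An Elementary Proof of the Algebraic Condition\\
for Generic Local Network Identifiability
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This note concerns well-posed linear networks of known topology, in which only some nodes are excited and only some are measured. Working at a single frequency, Legat and Hendrickx proved that a given edge is locally identifiable either for almost all values of the edges or for almost none, and that the kernel of an explicit matrix tells which case occurs. Their proof uses the subimmersion and rank theorems of manifold theory.

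We give a short and self-contained proof of their full theorem, in the same setting. It uses linear algebra, the resolvent identity and the compactness of a closed ball. No derivative is taken, and no inverse function, implicit function or rank theorem is needed. A single construction settles both the identifiable and the non-identifiable case.
\end{abstract}

\section{INTRODUCTION}

This note deals with the recovery of one transfer function in a network of linear time-invariant systems, when only part of the nodes can be excited or measured.

\medskip

The signals $w(t)$ of the $n$ nodes, the excitations $r(t)$ and the measurements $y(t)$ obey
\begin{align} \label{eq:model} \begin{split}
    w(t) &= G(z)w(t) + Br(t) + v_1(t)\\
    y(t) &= Cw(t) + v_2(t),
\end{split} \end{align}
where $v_1, v_2$ are noises. The matrix $B$ consists of the columns of the identity indexed by the excited nodes, and $C$ of its rows indexed by the measured nodes. A directed graph with edge set $E$ is given: $G_{ij}(z)$ is unknown if $j \to i$ is an edge, and is zero otherwise. The question is \emph{which unknown entries are determined by the input-output matrix $C(I-G(z))^{-1}B$}.

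\medskip

When every node is excited or every node is measured, this question is well understood \cite{weerts}, \cite{hendrickx}. Results for partial excitation and measurement, covering in particular trees and loops, are given in \cite{bazanella}. For arbitrary topologies, Legat and Hendrickx \cite{legat20} introduce \emph{local} identifiability, show that it is a generic property, and characterize it edge by edge through the kernel of a matrix $K$. This theorem underlies their randomized test, and is the starting point of the path-based conditions of \cite{legat21}. Hansson \cite{hansson} has since shown that generic local identifiability does not imply generic identifiability.

\medskip

The proof in \cite{legat20} identifies $K$ as a gradient, and then studies level sets with the subimmersion theorem and the rank theorem \cite{abraham}. The thesis \cite{thesis}, which also treats analytic transfer functions, relies on manifold theory as well. An algebraic notion of local identifiability of the whole network is characterized in \cite{hma} with the fiber dimension theorem.

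\medskip

The closest simplification known to us comes from parameter identification. Sontag \cite[Lemma 2.3]{sontag02} shows with the rank theorem that measurements with independent gradients locally determine any response whose gradient stays in their span, which is the mechanism behind the identifiable case. He gives a proof from the inverse function theorem in \cite[Lemma 5.2]{sontag26}.

\medskip

All these arguments call on a general theorem about nonlinear maps. In this note, we prove the main theorem of \cite{legat20} without any such theorem. The observation is that a description of the level sets is not needed: it is enough to produce \emph{one} nearby network with the same input-output matrix and prescribed values on certain edges. For this we take $N$ steps of size $O(1/N)$ in the kernel of $K$. Each step changes the input-output matrix by $O(1/N^2)$, so any limit point of the endpoints is such a network.

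\medskip

The ingredients are classical. The steps form an Euler polygon, as in the usual proof of Peano's existence theorem and in continuation methods \cite{allgower}; see \cite[Ch.~4]{krantz} for the link between differential equations and implicit functions. That infinitesimal motions come from actual ones at points of maximal rank is familiar from rigidity theory \cite{asimow}. Deducing genericity from a nonzero minor is standard for structured systems \cite{woude}, and is also done in \cite{legat20}. Our contribution is the resulting proof; the theorem is due to Legat and Hendrickx.

\medskip

\noindent\textbf{Assumptions}:
We keep the setting of \cite{legat20}. All networks are well-posed, i.e. $I-G$ is invertible, the input-output matrix is known exactly, and the noises are not exploited. One frequency $z$ is fixed and dropped from the notation, so the unknowns are $|E|$ independent complex numbers. The graph and the sets of excited and measured nodes are arbitrary.

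\section{LOCAL IDENTIFIABILITY} \label{sec:local}

We first fix the notation and recall the notions of \cite{legat20}. For $x \in \CC^{|E|}$, let $G(x)$ be the matrix that has the entries of $x$ at the positions of the edges, and zeros elsewhere. These are the matrices \emph{consistent with the graph}. We use the Euclidean norm for vectors and the Frobenius norm for matrices, so $G(x)$ is linear in $x$ and $\|G(x)\| = \|x\|$.

\medskip

Let $d(x) \triangleq \det(I-G(x))$, a polynomial with $d(0)=1$. On the open set $\Omega \triangleq \{x : d(x) \neq 0\}$, we define
\begin{align*}
    T(x) \triangleq (I-G(x))^{-1}, \qquad h(x) \triangleq \myvec\left(CT(x)B\right),
\end{align*}
where $\myvec$ stacks the columns of a matrix. Throughout, $e$ is the index in $x$ of the transfer function $G_{ij}$ under study, and $\evec_e$ is the corresponding standard basis vector.

\medskip

\begin{defn}
$G_{ij}$ is \emph{identifiable} at $x \in \Omega$ if
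\begin{align} \label{eq:ident}
    h(\tilde x) = h(x) \Rightarrow \tilde x_e = x_e
\end{align}
for all $\tilde x \in \Omega$. It is \emph{locally identifiable} at $x$ if, for some $\epsilon > 0$, \eqref{eq:ident} holds for all $\tilde x \in \Omega$ with $\|\tilde x - x\| < \epsilon$. The network is locally identifiable at $x$ if all its edges are.
\end{defn}

\medskip

\noindent\textbf{Genericity:}
A property holds \emph{generically}, or for \emph{almost all} $x$, if it holds outside a lower-dimensional subset of $\CC^{|E|}$.\footnote{The dimension is compared with that of the parameter space, $|E|$. The bound is printed as $n$ in \cite{legat20}.} It holds for \emph{almost no} $x$ if its negation holds generically. All our exceptional sets will be contained in the zero set of a nonzero polynomial, which is closed, lower-dimensional and of measure zero.

\section{IDENTIFIABILITY AND COMPENSATION} \label{sec:comp}

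An edge fails to be identifiable when a change in its value can be compensated by other edges. To first order, this is a linear question, but a first-order compensation is in general not exact. Take the path $1 \to 2 \to 3$ with node 1 excited and node 3 measured, so that $h(x) = x_1x_2$. The step $t\,(1, -x_2/x_1)$ changes $h$ by $-t^2x_2/x_1$. Since this error is quadratic, it can be made as small as we like by splitting the move into many short steps, and updating the direction after each of them.

\medskip

The next lemma, whose short proof is in the Appendix, turns this remark into an exact compensation: the edges of a set $F$ can be moved freely, if those of a set $S$ are adjusted. We write $A_S$ for the submatrix of $A$ formed by the columns indexed by $S$, and say that a vector is \emph{supported on} $F$ if it vanishes outside $F$.

\medskip

\begin{lemma} \label{lem:comp}
Let $Q \subset \CC^{|E|}$ be the closed ball of center $x$ and radius $\rho > 0$. Let $f$ be a vector function and $A$ a matrix function, both continuous on $Q$, such that for some $c > 0$ and all $p, q \in Q$,
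\begin{align} \label{eq:quad}
    \|f(q) - f(p) - A(p)(q-p)\| \leq c\,\|q-p\|^2.
\end{align}
Let $S, F \subseteq E$ be disjoint, and suppose that for all $p \in Q$ the columns of $A_S(p)$ are linearly independent and their span contains the columns of $A_F(p)$.

Then there is $M > 0$ with the following property. For every $a \in Q$ and every $u$ supported on $F$ with $\|a - x\| + M\|u\| \leq \rho$, there is $b \in Q$ such that $f(b) = f(a)$ and
\begin{align} \label{eq:comp}
    b = a + u \ \text{ outside } S, \qquad \|b - a\| \leq M\|u\|.
\end{align}
\end{lemma}

\section{NECESSARY AND SUFFICIENT CONDITIONS} \label{sec:cond}

The matrix introduced in \cite{legat20} is, for $x \in \Omega$,
\begin{align} \label{eq:K}
    K(x) \triangleq \left(B^T T^T(x) \otimes CT(x)\right) I_G,
\end{align}
where $\otimes$ is the Kronecker product and $I_G$ is the binary matrix such that $I_G\,\delta = \myvec G(\delta)$ for all $\delta \in \CC^{|E|}$. It has one column per edge. We can now state the theorem.

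\medskip

\begin{thm}[Legat and Hendrickx] \label{thm:main}
Let $G_{ij}$ be an edge, with index $e$. One and only one of the following statements is true:
\begin{enumerate}[(i)]
    \item $\ker K(x) \perp \evec_e$ for almost \emph{all} $x$, and $G_{ij}$ is generically locally identifiable;
    \item $\ker K(x) \perp \evec_e$ for almost \emph{no} $x$, and generically $G_{ij}$ is neither locally identifiable nor identifiable.
\end{enumerate}
In addition, at any $x \in \Omega$, we have $\ker K(x) \perp \evec_e$ if and only if every $\Delta$ consistent with the graph satisfies
\begin{align} \label{eq:Delta}
    C\,T(x)\,\Delta\,T(x)\,B = 0 \Rightarrow \Delta_{ij} = 0.
\end{align}
\end{thm}

\medskip

We will prove it by applying Lemma \ref{lem:comp} to $h$ and $K$. The required estimate comes from the resolvent identity.

\medskip

\begin{lemma} \label{lem:res}
For all $p \in \Omega$ and $\delta \in \CC^{|E|}$,
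\begin{align} \label{eq:Kdelta}
    K(p)\,\delta = \myvec\left(C\,T(p)\,G(\delta)\,T(p)\,B\right).
\end{align}
On any closed ball $Q \subset \Omega$, the functions $f = h$ and $A = K$ satisfy \eqref{eq:quad} with $c = \max_{p \in Q}\|T(p)\|^3$.
\end{lemma}

\medskip

\textbf{Proof:}
Equation \eqref{eq:Kdelta} is the rule $(Z^T \otimes X)\myvec Y = \myvec(XYZ)$. For $p, q \in Q$, set $\Delta = G(q-p) = T(p)^{-1} - T(q)^{-1}$. Then $T(q) = T(p) + T(q)\Delta T(p)$, and substituting this identity into itself gives
\begin{align*}
    T(q) - T(p) - T(p)\Delta T(p) = T(q)\Delta T(p)\Delta T(p).
\end{align*}
The right-hand side has norm at most $c\,\|q-p\|^2$. Multiplying by $C$ and $B$ extracts a submatrix and cannot increase the norm, so \eqref{eq:quad} follows from \eqref{eq:Kdelta}.
\cqfd

\textbf{Proof of Theorem \ref{thm:main}:}
The equivalence with \eqref{eq:Delta} follows from \eqref{eq:Kdelta}, by writing $\Delta = G(\delta)$ and $\Delta_{ij} = \delta_e$. Statements (i) and (ii) exclude each other, since two lower-dimensional sets cannot cover $\Omega$. We show that one of them holds.

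\medskip

Call a set of edges \emph{independent} if its columns in $K(x)$ are linearly independent for at least one $x \in \Omega$. Let $S$ be a maximal independent subset of $E \setminus \{e\}$, possibly empty, and define
\begin{align*}
    J \triangleq \begin{cases}
        S \cup \{e\} & \text{if this set is independent,}\\
        S & \text{otherwise.}
    \end{cases}
\end{align*}
Let $F \triangleq E \setminus J$, and let $U$ be the open set of those $x \in \Omega$ at which $K_J(x)$ has linearly independent columns.

Almost all $x$ belong to $U$. Indeed, some $|J| \times |J|$ minor $\mu$ of $K_J$ is not identically zero (take $\mu = 1$ if $J$ is empty). The entries of $d^2K$ are polynomials by Cramer's rule, so $d \cdot (d^{2|J|}\mu)$ is a nonzero polynomial, and it vanishes outside $U$.

By construction, adding any edge of $F$ to $S$ gives a set that is not independent. Hence at every $p \in U$, the columns of $K_S(p)$ are linearly independent and their span contains the columns of $K_F(p)$. Fix any $x \in U$ and a closed ball $Q \subset U$ of center $x$ and radius $\rho > 0$. Lemmas \ref{lem:res} and \ref{lem:comp} apply to $h$ and $K$ on $Q$, and provide constants $c$ and $M$.

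\medskip

\emph{If $e \in F$, then (ii) holds.}
Column $e$ of $K(x)$ is a combination of the columns of $K_S(x)$, so $\ker K(x) \not\perp \evec_e$. For any $0 < t \leq \rho/M$, Lemma \ref{lem:comp} with $a = x$ and $u = t\,\evec_e$ gives $b \in Q$ with
\begin{align*}
    h(b) = h(x), \quad b_e = x_e + t, \quad \|b - x\| \leq Mt.
\end{align*}
Thus $G_{ij}$ is neither locally identifiable nor identifiable at $x$.

\medskip

\emph{If $e \in J$, then (i) holds.}
Column $e$ is the only column of $K(x)$ outside the span of the columns of $K_S(x)$, so $\ker K(x) \perp \evec_e$. Since $x \in U$, there is $\sigma > 0$ such that $\|K(x)\delta\| \geq \sigma\|\delta\|$ for all $\delta$ supported on $J$. Suppose that $h(\tilde x) = h(x)$ and
\begin{align*}
    \|\tilde x - x\| < \epsilon \triangleq \frac{\min(\rho,\, \sigma/c)}{1+M}.
\end{align*}
We move the edges of $F$ back to their values in $x$: apply Lemma \ref{lem:comp} with $a = \tilde x$, and with $u$ equal to $x - \tilde x$ on $F$ and to zero elsewhere. This is allowed since $\|u\| < \epsilon$, and gives $b \in Q$ with $h(b) = h(x)$ and $\|b - x\| < (1+M)\epsilon \leq \sigma/c$. By \eqref{eq:comp}, $b - x$ is supported on $J$, and $b_e = \tilde x_e$ because $e$ is in neither $S$ nor $F$. Now \eqref{eq:quad} with $p = x$ and $q = b$ yields
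\begin{align*}
    \sigma\|b - x\| \leq \|K(x)(b-x)\| \leq c\,\|b-x\|^2.
\end{align*}
As $\|b - x\| < \sigma/c$, this forces $b = x$. Therefore $\tilde x_e = b_e = x_e$, and $G_{ij}$ is locally identifiable at $x$.
\cqfd

The criterion of \cite{legat20} for the whole network follows by considering all edges together.

\medskip

\begin{corol}
Either $\rank K(x) = |E|$ and the network is locally identifiable for almost all $x$, or $\rank K(x) < |E|$ and the network is not locally identifiable for almost all $x$.
\end{corol}

\medskip

\textbf{Proof:}
The rank is $|E|$ exactly when $\ker K(x)$ is orthogonal to every $\evec_e$. The first alternative thus holds if all of the finitely many edges are in case (i), and the second holds if some edge is in case (ii).
\cqfd

We close by comparing with the proof in \cite{legat20}. There, the subimmersion theorem makes each level set a manifold with tangent space $\ker K$, the rank theorem provides paths within this manifold, and the $e$-th coordinate is integrated along these paths. Lemma \ref{lem:comp} takes the place of these three steps. It is easier to prove than the two theorems because it asks for less. The point $b$ need not be unique, depend continuously on $a$ and $u$, or be joined to $a$ by a path in the level set, so a convergent subsequence of points is enough. Besides, the choice of $J$ takes the place of the two separate genericity statements on the rank and on the kernel: one minor accounts for the whole exceptional set.

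\section{CONCLUSION}

This note aimed at a proof of the single-frequency theorem of Legat and Hendrickx that can be checked from first principles. Both of its alternatives follow from one compensation lemma. If the column of an edge is generically redundant, that edge can be moved without changing the input-output matrix. If it is not, any network close to a generic one and with the same input-output matrix can be brought back to it without touching that edge.

We did not revisit the auxiliary results of \cite{legat20} on maps between general manifolds, which this proof does not use, nor the passage from one frequency to transfer functions, for which we refer to \cite{thesis}.

\begin{thebibliography}{99}

\bibitem{weerts}
H.~H.~M. Weerts, P.~M.~J. Van den Hof, and A.~G. Dankers, ``Identifiability of linear dynamic networks,'' \emph{Automatica}, vol.~89, pp.~247--258, 2018.

\bibitem{hendrickx}
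J.~M. Hendrickx, M.~Gevers, and A.~S. Bazanella, ``Identifiability of dynamical networks with partial node measurements,'' \emph{IEEE Transactions on Automatic Control}, vol.~64, no.~6, pp.~2240--2253, 2019.

\bibitem{bazanella}
A.~S. Bazanella, M.~Gevers, and J.~M. Hendrickx, ``Network identification with partial excitation and measurement,'' in \emph{58th IEEE Conference on Decision and Control}, pp.~5500--5506, 2019.

\bibitem{legat20}
A.~Legat and J.~M. Hendrickx, ``Local network identifiability with partial excitation and measurement,'' in \emph{59th IEEE Conference on Decision and Control}, pp.~4342--4347, 2020. arXiv:2010.04538.

\bibitem{legat21}
A.~Legat and J.~M. Hendrickx, ``Path-based conditions for local network identifiability,'' in \emph{60th IEEE Conference on Decision and Control}, pp.~3024--3029, 2021. arXiv:2110.00126.

\bibitem{hansson}
A.~Hansson, ``Generic local identifiability does not imply generic global identifiability in linear dynamic networks,'' arXiv:2610.18228, 2026.

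\bibitem{abraham}
R.~Abraham, J.~E. Marsden, and T.~Ratiu, \emph{Manifolds, Tensor Analysis, and Applications}, 2nd ed. Springer, 1988.

\bibitem{thesis}
A.~Legat, \emph{Generic local identifiability in dynamical networks: From algebraic characterization to algorithms for signal selection}. PhD thesis, UCLouvain, 2025.

\bibitem{hma}
A.~Hansson, J.~V. Galv\~ao da Mata, and M.~S. Andersen, ``Informativity and identifiability for identification of networks of dynamical systems,'' arXiv:2602.20107, 2026.

\bibitem{sontag02}
E.~D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{Journal of Nonlinear Science}, vol.~12, pp.~553--583, 2002.

\bibitem{sontag26}
E.~D. Sontag, ``When can one identify $r$ parameters with $r+1$ experiments in which the first $r$ are predetermined?,'' arXiv:2612.47474, 2026.

\bibitem{allgower}
E.~L. Allgower and K.~Georg, \emph{Numerical Continuation Methods: An Introduction}. Springer, 1990.

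\bibitem{krantz}
S.~G. Krantz and H.~R. Parks, \emph{The Implicit Function Theorem: History, Theory, and Applications}. Birkh\"auser, 2003.

\bibitem{asimow}
L.~Asimow and B.~Roth, ``The rigidity of graphs,'' \emph{Transactions of the American Mathematical Society}, vol.~245, pp.~279--289, 1978.

\bibitem{woude}
J.~W. van der Woude, ``A graph-theoretic characterization for the rank of the transfer matrix of a structured system,'' \emph{Mathematics of Control, Signals and Systems}, vol.~4, no.~1, pp.~33--40, 1991.

\end{thebibliography}

\appendix
\subsection{Proof of Lemma \ref{lem:comp}}

For $p \in Q$ and $u$ supported on $F$, the vector $A(p)u$ is a unique combination of the columns of $A_S(p)$. So exactly one vector of $\ker A(p)$ agrees with $u$ outside $S$, and we denote it by $V(p)u$. Its entries on $S$, if any, are $-(A_S^*A_S)^{-1}A_S^*A\,u$, where $A = A(p)$ and $^*$ is the conjugate transpose. The linear map $V(p)$ is thus continuous in $p$. Since $Q$ is compact, there is $M > 0$ such that $\|V(p)u\| \leq M\|u\|$ for all such $p$ and $u$.

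\medskip

Let $a$ and $u$ be as in the statement. For an integer $N \geq 1$, start from $p^{(0)} = a$ and take the $N$ steps
\begin{align*}
    p^{(k+1)} = p^{(k)} + \frac{1}{N}\,V(p^{(k)})\,u, \qquad 0 \leq k < N.
\end{align*}
By induction $\|p^{(k)} - a\| \leq kM\|u\|/N$, so all these points lie in $Q$. Outside $S$, each step adds $u/N$. Hence the endpoint $b^{(N)} \triangleq p^{(N)}$ satisfies \eqref{eq:comp}.

Each step belongs to $\ker A(p^{(k)})$, so by \eqref{eq:quad} it changes $f$ by at most $cM^2\|u\|^2/N^2$. Summing over the steps gives
\begin{align*}
    \|f(b^{(N)}) - f(a)\| \leq cM^2\|u\|^2/N.
\end{align*}
By compactness, a subsequence of the $b^{(N)}$ converges to some $b \in Q$. This limit still satisfies \eqref{eq:comp}, and $f(b) = f(a)$ by continuity.
\cqfd

\end{document}
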